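# The Price of Boundary Consistency: Exponential Credit in Graph-based Model Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Shapley value never exceeds the range of the model it explains, which is why it can be estimated by sampling. Shapley Flow moves credit from features to the edges of a causal graph. We ask whether the bound survives this move, for Shapley Flow or for any other method with its axioms, and we show that it does not. On binary causal graphs with $k$ negations and any number of monotone mechanisms, Shapley Flow gives an edge at most $3^k$ times the range of the model. On one such graph with $O(k)$ nodes, *every* rule satisfying efficiency, linearity, dummy player and boundary consistency gives exactly $3^k$. For arbitrary Boolean mechanisms the exact worst case is $\prod_v(2d_v+1)$, where $d_v$ is Markov's decrease of the mechanism at node $v$. The same quantity determines how many model evaluations are needed to estimate credit. For every rule, approximating credit is #P-hard, even with exponentially large additive error and a model that is the AND of two features. Any three of the four axioms are compatible with bounded credit.

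## 1 Introduction

Feature attributions are read on the scale of the prediction (Shapley, 1953; Lundberg and Lee, 2017). If a model outputs a probability, each Shapley value lies in $[-1,1]$, and a modest number of samples estimates it well. Shapley Flow (Wang et al., 2021) extends this approach to a causal graph over the features. It places credit on edges so that every cut of the graph accounts for the prediction, and different cuts agree on the edges they share.

Consider a binary root cause and two features, $A$ and $B$, that always take the same value as the root cause. The model predicts $A\wedge B$, and we explain why its output went from $0$ to $1$. Independent SHAP gives each feature $1/2$. Now suppose the root cause reaches the features through intermediate variables. We will exhibit a graph with 557 nodes in which Shapley Flow gives $-29{,}524$ to the edge from $A$ and $+29{,}525$ to the edge from $B$. Both features increased, and the model is increasing in both.

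One might blame the depth first search that defines Shapley Flow, and look for a better algorithm. However, every method that keeps the four axioms returns these same two numbers. We therefore ask how large edge credit is *forced* to be, and which property of the graph decides it. We make three contributions.

- We determine the worst-case credit exactly, for every collection of Boolean mechanisms. Shapley Flow attains the best possible bound.
- We give matching upper and lower bounds on the number of model evaluations needed to estimate credit. We also show that approximation is #P-hard for every rule.
- We show that each axiom is needed, and that exponential credit is also forced in smooth and piecewise linear systems.

## 2 Problem Setup & Background

We first fix notation, and then place the question among existing methods.

### 2.1 Problem Setup

A **system** is a finite directed acyclic graph with one source $s$ and one sink $t$. Parallel edges are allowed. Every other node $v$ has a Boolean **mechanism** $m_v$, which computes its value from the messages on its incoming edges. The source is $0$ in the background sample and $1$ in the foreground sample. Several root causes are represented as children of $s$. The **model** $f$ is a real function of the messages entering $t$.

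A **boundary** is a set $D$ of nodes that contains $s$, omits $t$, and contains the parents of its members. The edges leaving $D$ form $cut(D)$. A **state** assigns a bit to each edge of the cut, and a **payoff** is a real function of the state. We write $z_D^0$ and $z_D^1$ for the background and foreground states.

For $D\subseteq D'$, the map $P_{D,D'}$ sends states of $D$ to states of $D'$. It runs the mechanisms in $D'\setminus D$ and leaves the shared edges unchanged. In this way a payoff $g$ at $D'$ induces the payoff $g\circ P_{D,D'}$ at $D$. In particular, the model induces a payoff at every boundary.

The **decrease** $d(m)$ of a Boolean function is the largest number of times it falls from $1$ to $0$ along an increasing chain of inputs (Markov, 1958). Monotone functions have decrease $0$, while NOT, NAND and two-input XOR have decrease $1$. We define the **gain** of a system as

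$$K=\prod_{v\ne s,t}\bigl(2\,d(m_v)+1\bigr). \tag{1}$$

If the only non-monotone mechanisms are $k$ negations, then $K=3^k$.

### 2.2 Bounded Credit with a Causal Graph

Computing Shapley values exactly is hard in general (Deng and Papadimitriou, 1994; Van den Broeck et al., 2022), and so is approximating them multiplicatively (Arenas et al., 2023). *Additive* approximation is easy, because each value is an average of bounded marginal contributions (Castro et al., 2009). The same holds for the asymmetric and interventional variants, whose exact computation has been studied recently (Companeetz et al., 2026; Witter et al., 2026).

Flow-based methods must also conserve credit at internal nodes. Besides Shapley Flow, they include the recursive Shapley value (Singal et al., 2021; Singal and Michailidis, 2024) and, for differentiable systems, conductance (Dhamdhere et al., 2019). Our lower bound on the size of credit covers all three (**Appendix E**). Newer proposals organize causal attribution around other principles (Sun et al., 2026; Michiels et al., 2026; Buleshnyi et al., 2026). We know of no earlier result showing that the flow axioms themselves force large credit or rule out additive approximation.

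Several of our tools come from circuit theory. Markov (1958) showed that $\lceil\log_2(d+1)\rceil$ negations are necessary and sufficient to compute a function of decrease $d$. Our base is $3$ rather than $2$ because attribution also sees the transient values of a circuit, which are the subject of hazard analysis (Brzozowski and Ésik, 2003). Our constructions use the comparator of sorting networks (Batcher, 1968), reflected Gray codes, and the repeated folding familiar from depth separations (Telgarsky, 2016). The new step is that a comparator leaves an attribution rule no freedom.

## 3 Main Result: The Gain Is the Exact Worst Case

We begin with the intuition, then state the axioms and the result. All proofs are in the Appendix.

### 3.1 Crediting an Edge Many Times: Intuition

Shapley Flow sends updates through the graph one path at a time. An edge reached by many paths can flip many times, and each flip earns credit. If the other inputs of the model move between these flips, the credits need not cancel. A monotone node preserves the direction of a flip, whereas a negation can turn a rise into a rise, a fall and another rise. This is the source of the factor $3$.

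Another rule might divide credit differently whenever a node has several children, and so avoid the accumulation. To prevent this, we make two copies of a variable and pass on their OR and their AND. Whichever copy rises first, the OR rises before the AND. We call this five-node subgraph a **sorter**. **The axioms force every rule to respect the order that a sorter imposes.** If all branching takes place inside sorters, all rules therefore agree on the edges outside them.

### 3.2 Axioms

A **rule** for a system assigns a vector $\phi^D(g)\in\mathbb R^{cut(D)}$ to each boundary $D$ and each payoff $g$, subject to the following axioms.

- **Efficiency:** $\sum_{e\in cut(D)}\phi^D_e(g)=g(z^1_D)-g(z^0_D)$.
- **Linearity:** $\phi^D$ is linear in $g$.
- **Dummy player:** $\phi_e^D(g)=0$ if $g$ does not depend on the message on $e$.
- **Boundary consistency:** $\phi_e^{D'}(g)=\phi^D_e(g\circ P_{D,D'})$ whenever $D\subseteq D'$ and $e\in cut(D)\cap cut(D')$.

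The **credit** $\phi_e(f)$ of an edge is its attribution under the payoff induced by $f$, at any boundary whose cut contains $e$. This is well defined, since the intersection of two such boundaries is again one.

Wang et al. (2021) state these axioms for payoffs that may depend on the whole history of updates, and obtain uniqueness. We impose them only on payoffs that a model can produce. We assume no symmetry, and a rule may be tailored to the entire graph. Many rules exist, so our lower bounds apply well beyond Shapley Flow.

One family of rules comes from depth first search. A **configuration** orders the outgoing edges of every node. Searching from $s$ in this order, and crediting each change of the payoff to the edge that caused it, gives a **DFS rule** (**Appendix A**). Shapley Flow is the uniform average of the DFS rules.

### 3.3 The axioms force exponential credit

**Theorem 1.**

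**(a)** *In a system with gain $K$, Shapley Flow and every DFS rule satisfy $|\phi_e(f)|\le K$ for all edges $e$ and all models $f$ with values in $[0,1]$.*

**(b)** *Let $m_1,\dots,m_k$ be any non-monotone Boolean functions. There is a system with exactly these non-monotone mechanisms, an edge $e$, and a model $f$ with values in $\{0,1\}$, such that every rule has*

$$\phi_e(f)=\prod_{j=1}^k\bigl(2\,d(m_j)+1\bigr).$$

*The other mechanisms are copies and two-input ANDs and ORs. The number of nodes is linear in the total number of inputs of $m_1,\dots,m_k$.*

The model in part (b) has many inputs. For negations, two inputs suffice.

**Theorem 2.** *For each $k\ge0$ there is a system with $55k+7$ nodes, whose only non-monotone mechanisms are $k$ negations, with the following properties. The model has two inputs $A$ and $B$, both of which compute the value of $s$. For every rule and every model,*

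$$\phi_A(f)=f(1,0)-f(0,0)-\frac{3^k-1}{2}\,I(f),\qquad
\phi_B(f)=f(1,1)-f(1,0)+\frac{3^k-1}{2}\,I(f),$$

*where $I(f)=f(1,1)-f(1,0)-f(0,1)+f(0,0)$.*

**Additional properties** (**Appendix E**):

*Every axiom is needed.* If any one axiom is dropped, the other three can be satisfied on every system with attributions in $[-1,1]$ for all payoffs in $[0,1]$.

*Smoothness does not help.* The credits in Theorems 1(b) and 2 are still forced when messages are real numbers, the mechanisms are replaced by suitable smooth extensions, and rules are defined only on smooth payoffs. The same is true with "piecewise linear" in place of "smooth".

## 4 Practical Implications

We consider what these results mean first for reading an explanation, and then for computing one.

### 4.1 Sanity checks with two features

The table evaluates Theorem 2. Each entry is the pair $(\phi_A,\phi_B)$.

| Model | Independent SHAP | Any rule, $k=1$ | Any rule, $k=2$ | Any rule, $k=10$ |
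|---|---|---|---|---|
| $(A+B)/2$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ |
| $A\wedge B$ | $(\frac12,\frac12)$ | $(-1,2)$ | $(-4,5)$ | $(-29524,\ 29525)$ |
| $A\oplus B$ | $(0,0)$ | $(3,-3)$ | $(9,-9)$ | $(59049,\ -59049)$ |

**Linear models hide the effect.** The gain multiplies only the interaction $I(f)$. A check with a linear model, like the one in Wang et al. (2021), cannot detect it.

**An edge into the model need not measure a direct effect.** Across each row, the model and the values of its inputs are the same. Only the upstream implementation changes. Boundary consistency makes credit invariant to how the graph is implemented *downstream* of an edge. The table shows that no method with these axioms is also invariant *upstream*.

### 4.2 The cost of estimating credit

An algorithm now knows the system and the rule, and may query a model with values in $[0,1]$. It must estimate one credit within $\varepsilon$ with probability at least $2/3$.

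**Theorem 3.** *Fix any list of non-monotone mechanisms, let $K$ be its gain, and let $0<\varepsilon\le K/16$. In the worst case over systems with these non-monotone mechanisms:*

**(a)** *every rule requires $\Omega(\min\{K,K^2/\varepsilon^2\})$ queries, and every DFS rule can be estimated with $O(\min\{K,K^2/\varepsilon^2\})$ queries;*

**(b)** *Shapley Flow requires, and can be estimated with, $\Theta(K^2/\varepsilon^2)$ queries.*

*The implied constants are absolute. Each sample in the upper bounds takes $O(K|E|)$ mechanism evaluations, where $E$ is the set of edges.*

**Few negations make Shapley Flow tractable.** With $O(\log|E|)$ negations, additive approximation takes polynomial time, even if the graph has exponentially many paths.

**Many negations make every rule intractable.** This remains true when the model is fixed and trivial.

**Theorem 4.** *There is a constant $c>1$ with the following property. Consider systems with $N$ nodes, built from copies, NOT, and two-input AND and OR, with at most two outgoing edges per node. Let the model be the AND of two inputs, and choose any rule for each system. Approximating the credit of the first input within additive error $c^N$ is #P-hard. Deciding whether that credit is positive is PP-hard.*

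## 5 Discussion and Conclusion

We have determined how large edge credit must be under the axioms of Shapley Flow. For binary variables the answer is the gain (1), a product of local quantities. Shapley Flow is optimal by this measure, so the growth cannot be removed by changing the algorithm. A method that guarantees credit on the scale of the prediction has to give up one of the four axioms.

Our lower bounds use graphs built for the purpose, and they do not say how much amplification occurs in graphs learned from data. Our upper bounds concern binary variables. Several questions remain. Which quantity replaces the gain for continuous variables? Is exponential credit still forced when all mechanisms are XORs, so that no sorter is available? How much of boundary consistency must be sacrificed to obtain polynomial credit?

---

## A The depth first search algorithm

Fix a configuration $\sigma$ and a boundary $D$. Start with background values on all nodes and edges, set $s=1$, and call `Visit(s)`.

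```
Visit(v):
    for each edge e = (v, w), in the order given by σ:
        write the value of v on e
        if w is in D:
            recompute w from its incoming messages
            if the value of w changed: Visit(w)
```

Wang et al. (2021) visit $w$ even when its value is unchanged. This makes no difference. By acyclicity, neither $w$ nor any of its descendants has a call in progress, so such a visit would only rewrite messages that are already present.

The successive states of $cut(D)$ form a **walk** $W_D$, each step of which flips one edge. The DFS rule sets

$$\phi^D_e(g)=\sum_{\text{steps } z\to z' \text{ of } W_D \text{ that flip } e}\bigl(g(z')-g(z)\bigr). \tag{2}$$

### A.1 DFS rules satisfy the axioms

This is essentially the argument of Wang et al. (2021), restated in terms of walks.

*Proof.* Let $D'=D\cup\{v\}$ be a boundary, with $v\notin D$. All outgoing edges of $v$ lie in $cut(D')$. Hence $W_{D'}$ is obtained from $W_D$ by the following **expansion**.

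- A step on an edge that does not enter $v$ is kept.
- A step on an edge that enters $v$ is deleted if it leaves $m_v$ unchanged.
- Any other step is replaced by a block that flips each outgoing edge of $v$ once, in the direction in which $v$ moved.

In each case, the replacement of a step $z\to z'$ leads from $P_{D,D'}(z)$ to $P_{D,D'}(z')$. This gives boundary consistency for $D$ and $D'$. Any two nested boundaries are linked by such additions, taken in topological order, so boundary consistency holds in general.

The walk $W_{\{s\}}$ raises each outgoing edge of $s$ once. By induction, $W_D$ leads from $z_D^0$ to $z_D^1$, and efficiency follows by telescoping. Linearity and dummy player are immediate from (2). ∎

The axioms are preserved by averaging, so Shapley Flow is also a rule.

### A.2 Credit is at most the gain

*Proof of Theorem 1(a).* A **run** is a maximal sequence of consecutive steps that all raise an edge, or all lower one. The walk $W_{\{s\}}$ has one run. We claim that adding a node $v$ multiplies the number of runs by at most $2d(m_v)+1$.

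During a rising run, the inputs of $v$ follow an increasing chain, so $v$ falls at most $d(m_v)$ times. The expansion of this run thus consists of rising steps, interrupted by at most $d(m_v)$ falling blocks. During a falling run the chain is traversed backwards, so $v$ rises at most $d(m_v)$ times, and the same count applies. This proves the claim.

Every $W_D$ therefore has at most $K$ runs. A binary edge flips at most once in each run. So (2) has at most $K$ terms, each in $[-1,1]$. The bound passes to the average over configurations. ∎

## B All rules agree on sorted boundaries

Efficiency and boundary consistency imply **conservation**. For $D\subseteq D'$,

$$\sum_{e\in cut(D')\setminus cut(D)}\phi_e^{D'}(g)=\sum_{e\in cut(D)\setminus cut(D')}\phi_e^{D}(g\circ P_{D,D'}). \tag{3}$$

A **sorter** on an edge $x$ has five nodes. The node $c_0$ copies $x$, the nodes $c_1$ and $c_2$ copy $c_0$, and

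$$p=c_1\vee c_2,\qquad q=c_1\wedge c_2 .$$

Each of $p$ and $q$ has one outgoing edge, which we denote by the same letter. We call $p$ the *early* output and $q$ the *late* output.

Suppose $s$ has one outgoing edge. A boundary is **sorted** if it can be built from $\{s\}$ by repeatedly adding either a node with one outgoing edge or a whole sorter. We assume nothing about the system outside this boundary.

**Lemma 5.** *If $D$ is sorted, then $\phi^D$ is the same for all rules.*

*Proof.* At $\{s\}$ the cut has one edge, and efficiency determines its attribution. Suppose $\phi^D$ is determined, and let $D'$ be the next boundary. Boundary consistency determines the attributions of the shared edges. If we added a node with one outgoing edge, (3) determines the remaining attribution.

Suppose instead that we added a sorter. Write states of $D$ as $(x,y)$ and states of $D'$ as $(p,q,y)$, and let $P=P_{D,D'}$. Decompose a payoff at $D'$ as $g=g_1+g_2+g_3$, where

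$$g_1=g(p,0,y),\qquad g_2=g(1,q,y)-g(1,0,y),\qquad g_3=g-g_1-g_2 .$$

Substitution shows that **$g_3$ vanishes whenever $p=1$ or $q=0$**. We treat the three terms in turn.

- The edge $q$ is a dummy for $g_1$. By (3), $\phi^{D'}_p(g_1)=\phi^D_x(g_1\circ P)$.

- The edge $p$ is a dummy for $g_2$. By (3), $\phi^{D'}_q(g_2)=\phi^D_x(g_2\circ P)$.

- For $g_3$, consider the boundary $D\cup\{c_0,c_1\}$. Let $z_1,z_2,z_3$ be the messages on $(c_1,p)$, $(c_1,q)$ and $(c_0,c_2)$. The induced payoff is
$$g_3(z_1\vee z_3,\ z_2\wedge z_3,\ y).$$
If $z_3=1$ the first argument is $1$, and if $z_3=0$ the second is $0$. So this payoff is identically zero, and both edges leaving $c_1$ receive $0$. The boundary $D\cup\{c_0,c_2\}$ shows the same for both edges leaving $c_2$. By boundary consistency, all four edges receive $0$ at $D\cup\{c_0,c_1,c_2\}$. Applying (3) to the addition of $p$ alone, and then boundary consistency, gives $\phi_p^{D'}(g_3)=0$. Likewise $\phi_q^{D'}(g_3)=0$.

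Adding the three terms gives

$$\phi_p^{D'}(g)=\phi_x^D(g_1\circ P),\qquad \phi_q^{D'}(g)=\phi_x^D(g_2\circ P). \tag{4}$$

Hence $\phi^{D'}$ is determined. ∎

At a sorted boundary, we may therefore compute any rule by (2). The walk itself does not depend on the configuration. When $x$ rises, the first copy to be visited raises $p$ and the second raises $q$. When $x$ falls, the first lowers $q$ and the second lowers $p$. Each flip is propagated completely before the next one begins. The expansions for sorters and for nodes with one outgoing edge both commute with reversing the walk.

A **ladder** with $r$ rungs is a chain of $r-1$ sorters, each fed by the late output of the previous one. Its rungs are the early outputs in order, followed by the last late output. When the input rises, the rungs rise in the order $1,\dots,r$. When it falls, they fall in the reverse order.

## C Constructions

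### C.1 A counter attains the gain

*Proof of Theorem 1(b).* Let $x_0$ be the edge leaving $s$. Stage $j$ takes an edge $x_{j-1}$ and produces an edge $x_j$, as follows.

Let $m_j$ have $r$ inputs, and write $d_j=d(m_j)$. Refining a chain loses no falls. So we can number the inputs such that raising them in order, starting from all zeros, makes $m_j$ fall exactly $d_j$ times. Feed $x_{j-1}$ to a ladder with $2r+3$ rungs, named in order

$$u,\ w_0,\ i_1,\ w_1,\ \dots,\ i_r,\ w_r,\ l,$$

and set

$$x_j=\bigl(u\wedge m_j(i_1,\dots,i_r)\bigr)\vee l .$$

The rungs $w_0,\dots,w_r$ go directly to $t$, and we call their state the **address** of the stage. The edge $e=x_k$ also goes to $t$. We call this system the **counter**. Each rung is used once, so the boundary containing every node except $t$ is sorted.

When $x_{j-1}$ rises, $x_j$ takes the successive values

$$0,\quad m_j(0,\dots,0),\quad m_j(1,0,\dots,0),\quad\dots,\quad m_j(1,\dots,1),\quad 1 .$$

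This sequence goes from $0$ to $1$ with exactly $d_j$ falls, so $x_j$ flips $2d_j+1$ times. When $u,i_1,\dots,i_r,l$ rise, the number of raised address rungs is $0,1,\dots,r,r+1$ respectively. The flips therefore occur at distinct addresses. Let $\Omega_j$ be the set of these addresses, and let $\chi_j:\Omega_j\to\{\pm1\}$ give the direction of each flip. When $x_{j-1}$ falls, $x_j$ flips at the same addresses in the opposite directions.

The addresses of stages $1,\dots,j$ do not move while a flip of $x_j$ is propagated. By induction, $e$ flips exactly once at each $\omega\in\Omega=\Omega_1\times\dots\times\Omega_k$, in the direction $\chi(\omega)=\prod_j\chi_j(\omega_j)$, and nowhere else. By Lemma 5, every rule has

$$\phi_e(f)=\sum_{\omega\in\Omega}\chi(\omega)\bigl(f(1,\omega)-f(0,\omega)\bigr). \tag{5}$$

Given $h:\Omega\to\{0,1\}$, define the model

$$f_h(x,\omega)=\begin{cases}h(\omega)\,x&\text{if }\omega\in\Omega\text{ and }\chi(\omega)=+1,\\ h(\omega)(1-x)&\text{if }\omega\in\Omega\text{ and }\chi(\omega)=-1,\\ 0&\text{if }\omega\notin\Omega.\end{cases}$$

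Then (5) becomes

$$\phi_e(f_h)=\sum_{\omega\in\Omega}h(\omega). \tag{6}$$

Taking $h\equiv1$ gives $\phi_e(f_h)=|\Omega|=K$. ∎

### C.2 One negation triples an interaction

*Proof of Theorem 2.* A stage takes two edges $a,b$ and produces two edges $A,B$. It uses three ladders with four rungs each. They are fed by $a$, by $b$, and by the edge $n$ defined below, and their rungs are $a_i$, $b_i$ and $n_i$. We set

$$n=\neg(a_3\vee b_3),$$
$$A=(a_1\wedge n_4)\vee(b_2\wedge n_1)\vee a_4,\qquad
B=(a_2\wedge n_2)\vee(b_1\wedge n_3)\vee b_4 .$$

Each rung is used once. The stage has nine sorters and ten further gates, for a total of 55 nodes, one of which is a negation. Once all messages have settled, $n=\neg(a\vee b)$, so $A=a$ and $B=b$.

The system consists of $s$, one sorter whose early and late outputs are the first $a$ and $b$, then $k$ stages in series, and $t$. It has $55k+7$ nodes, and the boundary after each stage is sorted.

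Consider the two walks

$$\alpha:\ 00\to10\to11,\qquad \beta:\ 00\to01\to11 .$$

We trace each through one stage, starting with all $a_i=b_i=0$ and all $n_i=1$. The first of $a_3,b_3$ to rise lowers $n_4,n_3,n_2,n_1$, in that order. The table lists every flip of a rung that changes $(A,B)$, with the resulting state.

| Input walk | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\alpha$ | $a_1\uparrow$: 10 | $a_2\uparrow$: 11 | $n_4\downarrow$: 01 | $n_2\downarrow$: 00 | $a_4\uparrow$: 10 | $b_4\uparrow$: 11 |
| $\beta$ | $b_1\uparrow$: 01 | $b_2\uparrow$: 11 | $n_3\downarrow$: 10 | $n_1\downarrow$: 00 | $b_4\uparrow$: 01 | $a_4\uparrow$: 11 |

Writing $^{-1}$ for reversal, the stage maps

$$\alpha\mapsto\alpha\beta^{-1}\alpha,\qquad \beta\mapsto\beta\alpha^{-1}\beta .$$

Expansion commutes with concatenation and reversal, so the loop $\alpha\beta^{-1}$ maps to $(\alpha\beta^{-1})^3$. The first sorter produces $\alpha$. After $k$ stages the walk is therefore $(\alpha\beta^{-1})^L\alpha$, with $L=(3^k-1)/2$.

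In (2), each loop contributes $f(1,0)-f(0,0)+f(0,1)-f(1,1)=-I(f)$ to $A$, and it contributes $+I(f)$ to $B$. The final $\alpha$ contributes $f(1,0)-f(0,0)$ to $A$ and $f(1,1)-f(1,0)$ to $B$. Lemma 5 extends these values to every rule. ∎

## D Complexity proofs

### D.1 Upper bounds on queries

Choose a boundary whose cut contains $e$. Its walk can be computed without querying the model. By **Appendix A.2**, every edge flips at most $K$ times, so this takes $O(K|E|)$ mechanism evaluations. Each evaluation of the induced payoff costs one query. Hence a DFS rule can be computed exactly with at most $2K$ queries.

For a sampling estimate, draw $J$ uniformly from $\{1,\dots,K\}$. Return $K$ times the $J$-th term of (2), or $0$ if there are fewer than $J$ terms. For Shapley Flow, first draw a uniform configuration. The estimate is unbiased, lies in $[-K,K]$, and uses at most two queries. By Chebyshev's inequality, averaging $\lceil3K^2/\varepsilon^2\rceil$ independent copies suffices. This proves both upper bounds in Theorem 3.

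### D.2 Lower bounds on queries

We use a standard bound for estimating an average (cf. Canetti et al., 1995), and include its proof.

**Lemma 6.** *Let $0<\delta\le1/8$, and let $\mu$ be a distribution on a finite set whose atoms are at most $\delta^2/3$. Suppose an algorithm estimates $\mathbb E_\mu h$ within $\delta$, with probability at least $2/3$, for every $\{0,1\}$-valued $h$. Then it makes at least $1/(1536\,\delta^2)$ queries to $h$ in the worst case.*

*Proof.* Draw the values of $h$ independently, either all with mean $1/2+2\delta$ or all with mean $1/2-2\delta$. The variance of $\mathbb E_\mu h$ is at most $\frac14\sum_\omega\mu(\omega)^2\le\delta^2/12$. So it deviates from its mean by $\delta$ or more with probability at most $1/12$.

In both cases, the estimate lies strictly on the correct side of $1/2$ with probability at least $7/12$. The two distributions of transcripts thus have total variation distance at least $1/6$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/18$. Each query adds at most $(4\delta)^2/(1/4-4\delta^2)\le256\delta^2/3$ to this divergence. ∎

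*Every rule.* Use the counter with the models $f_h$. A query to $f_h$ can be answered with at most one query to $h$. By (6), the credit is $K\,\mathbb E_\mu h$, where $\mu$ is uniform on $\Omega$.

If $K\ge192$, apply Lemma 6 with $\delta=\max\{\varepsilon/K,\sqrt{3/K}\}$. It gives $\min\{K^2/\varepsilon^2,K/3\}/1536$ queries. If $K<192$, the claimed bound is a constant, and one query is needed to distinguish $h\equiv0$ from $h\equiv1$.

*Shapley Flow.* Let $\delta=2\varepsilon/K\le 1/8$, and choose $j\ge1$ with $4^{-j}\le\delta^2/3$. Add $4j$ edges from $s$ to $t$ to the counter. In a uniform configuration, let $S$ be the set of new edges that precede $x_0$. Its size is uniform on $\{0,\dots,4j\}$, and $S$ is uniform given its size. Throughout the propagation of $x_0$, the raised new edges are exactly those in $S$, and the counter follows the walk of **Appendix C.1**.

Let $h$ be a $\{0,1\}$-valued function on the pairs $(\omega,S)$ with $\omega\in\Omega$ and $j\le|S|\le3j$. Define the model to be $f_{h(\cdot,S)}$ when the set $S$ of raised new edges has a size in this range, and $0$ otherwise. The credit of $e$ is then

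$$\frac{2j+1}{4j+1}\,K\;\mathbb E_\mu h,$$

where $\mu$ is the product of the uniform distribution on $\Omega$ and the law of $S$ conditioned on this range. The leading fraction is at least $1/2$, and the atoms of $\mu$ are at most $\binom{4j}{j}^{-1}\le4^{-j}$. Lemma 6 gives $K^2/(6144\,\varepsilon^2)$ queries. This completes the proof of Theorem 3. ∎

### D.3 Hardness for a fixed model

*Proof of Theorem 4.* Counting the satisfying assignments of a Boolean formula $C$ is #P-hard (Valiant, 1979). Deciding whether more than half of all assignments satisfy $C$ is PP-hard (Gill, 1977). Let $C$ have $r\ge1$ variables, length $\ell\ge\max\{r,3\}$, and $\#C$ satisfying assignments.

In a counter stage with $m_j=\mathrm{NOT}$, the addresses $(w_0,w_1)$ in $\Omega_j$ are $00,10,11$, with signs $+,-,+$. Take a counter made of such stages. Send its address rungs to a circuit that computes a bit $b(\omega)$, using copy nodes to keep at most two outgoing edges per node. Let the model be $x_k\wedge b$. The source and the counter stages still form a sorted boundary, at which the induced payoff is $x\cdot b(\omega)$. By (5), every rule gives $x_k$ the credit

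$$\sum_{\omega\in\Omega}\chi(\omega)\,b(\omega).$$

For approximation, use $r+\ell$ stages. Let $b=1$ exactly when $w_0=w_1$ in every stage and the bits $w_1$ of the first $r$ stages satisfy $C$. The credit is $2^\ell\,\#C$, and $N\le\kappa\ell$ for an absolute constant $\kappa$. With $c=2^{1/(3\kappa)}$, we have $c^N\le2^{\ell/3}\le2^\ell/4$. Dividing an approximation by $2^\ell$ and rounding therefore recovers $\#C$.

For the sign, use $r+1$ stages. Set $b=0$ unless $w_0=w_1$ in each of the first $r$ stages, and read these common bits as an assignment. Let $b$ be the value of $C$ when the last address is $00$, the value of the first variable when it is $10$, and $0$ otherwise. The credit is $\#C-2^{r-1}$. ∎

## E Additional Results

### E.1 Every axiom is needed

Write $\Delta=g(z_D^1)-g(z_D^0)$. Each construction below gives attributions in $[-1,1]$ when $g$ has values in $[0,1]$.

- **Without efficiency.** Assign $0$ to every edge.

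- **Without boundary consistency.** At each boundary, use the Shapley value of the game that switches edges of the cut from background to foreground.

- **Without dummy player.** Fix a path from $s$ to $t$. It crosses each cut exactly once. Give $\Delta$ to the crossing edge and $0$ to the others.

- **Without linearity.** If $\Delta=0$, assign $0$ to every edge. Otherwise, for $v\in D$, let $D_v$ be the boundary consisting of $v$ and its ancestors. Call an edge leaving $v$ *live* if $g\circ P_{D_v,D}$ depends on its message.

  Since $\Delta\neq0$, the source has a live outgoing edge. If $(u,v)$ is live and $v\in D$, then $v$ also has one, because under $P_{D_u,D_v}$ the message on $(u,v)$ affects only the edges leaving $v$. Starting from $s$, repeatedly follow the first live edge in a fixed configuration until reaching $cut(D)$. Give that edge $\Delta$ and the others $0$.

  Efficiency is clear, and a dummy edge is never live. For $D\subseteq D'$, an edge with its tail in $D$ is live for a payoff at $D'$ exactly when it is live for the induced payoff at $D$. The two paths therefore agree until they leave $D$, which gives boundary consistency.

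### E.2 Smooth and piecewise linear systems

Let messages be real, and let rules be defined on smooth payoffs only. Choose smooth functions $\rho$ and $\tau$ such that $\rho(0)=0$, $\rho=1$ on $[1/2,\infty)$, $\tau=0$ on $(-\infty,1/2]$, and $\tau(1)=1$. In each sorter, use

$$p=1-(1-\rho(c_1))(1-\rho(c_2)),\qquad q=\tau(c_1)\,\tau(c_2).$$

Replace every other mechanism by its multilinear extension. All mechanisms are unchanged on binary inputs.

The proof of Lemma 5 still applies. The payoffs $g_1,g_2,g_3$ are smooth, and $g_3$ vanishes whenever $p=1$ or $q=0$. Moreover, $z_3\ge1/2$ forces $p=1$, and $z_3\le1/2$ forces $q=0$, whatever $z_1$ and $z_2$ are. So (3) and (4) again determine every attribution at a sorted boundary.

These recursions only substitute mechanisms and the constants $0$ and $1$ into $g$. They therefore commute with restriction to binary states. By induction, the attributions of $g$ equal those of its restriction in the binary system. The credits in Theorems 1(b) and 2 are thus unchanged for any smooth extension of the model, and such an extension can be chosen with the same bounds.

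Conductance is a rule in this setting. It is given by

$$\phi^D_e(g)=\int_0^1\partial_eg(\gamma(u))\,\gamma_e'(u)\,du,$$

where $\gamma(u)$ is the state of $D$ when $s=u$. Linearity and dummy player are immediate, and the other two axioms follow from the chain rule.

For continuous piecewise linear systems and payoffs, the same proof works with

$$p=\min\{1,\,2\max(c_1,c_2)\},\qquad q=\max\{0,\,2\min(c_1,c_2)-1\},$$

and any continuous piecewise linear extensions of the other mechanisms.

### E.3 The recursive Shapley value on binary systems

In our notation, the recursive Shapley value (Singal et al., 2021) processes nodes in topological order. For a set $S$ of edges leaving $v$, freeze the other edges leaving $v$ at their background value. The worth of $S$ is the total credit that then enters $v$. At the source, it is the resulting change in the payoff. The edges leaving $v$ receive the Shapley values of this game.

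We check by induction that this coincides with Shapley Flow on binary systems. At $s$, both methods give the Shapley value. Suppose they agree at $D$ for all payoffs, and add $v$. Let $y$ denote the messages on the edges of $cut(D)$ that do not enter $v$. Let $\Gamma_y(S)$ be the change in the payoff, at fixed $y$, when the edges in $S$ move away from their background value and the other edges leaving $v$ stay at it.

By (2), the worth of $S$ is the expected sum of $\pm\Gamma_y(S)$ over the flips of $v$ in $W_D$. The sign is positive when $v$ leaves its background value. The Shapley value of this game is therefore the expected sum of $\pm\mathrm{Sh}(\Gamma_y)$.

In Shapley Flow, the order of the edges leaving $v$ is uniform and independent of $W_D$. A block that leaves the background assigns the marginal contributions of $\Gamma_y$ in that order. A block that returns assigns their negatives for the reversed order. These average to $+\mathrm{Sh}(\Gamma_y)$ and $-\mathrm{Sh}(\Gamma_y)$ respectively, which completes the induction. All of our results about Shapley Flow on binary systems thus hold for the recursive Shapley value as well.
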